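\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HET}{^{\rm H}}
\newcommand{\IMG}{{\bf i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\polylog}{polylog}

\title{The Feedback Threshold of Noisy Compressive Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much feedback helps in noisy compressive phase retrieval. A quantized $K$-sparse signal $s\in\CC^n$, with $K=\beta n^\delta$, is observed through $y_t=|a_t\HET s|^2+w_t$. The entries of $a_t$ have modulus at most one, the noise is Gaussian with variance $\sigma^2$, and $a_t$ may depend on earlier outputs. For $\sigma^2\gg K^3$ and at least four signal phases, we prove that recovering all but an arbitrarily small fraction of the signal has the sharp threshold
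\[
m=\frac{\sigma^2}{K^2}\Big(4\ln K+2\ln\frac nK\Big).
\]
This is smaller by a factor of order $K$ than what any fixed matrix needs, and it is attained with computational complexity $\OO(m+K\polylog n)$. With $R\le\ln n$ rounds of measurements, the optimal sample complexity is $\Theta(R(K\ln n)^{1/R}\sigma^2/K^2)$. The lower bounds rest on a new inequality that gives the exact exponential rate at which a measurement vector can be aligned with an unknown signal. It also shows that adaptive (bandit) phase retrieval of a unit vector in $\RR^d$ has an all-or-nothing transition at $\sigma^2d^2\ln d$ measurements. This quantity was previously known up to logarithmic factors.
\end{abstract}

\section{Introduction}

\subsection{Problem Formulation}
An unknown vector $s\in\CC^n$ with exactly $K$ non-zero components is observed through
\[
y_t=|a_t\HET s|^2+w_t,\qquad t=1,\dots,m .
\]
We use the signal model of Yin, Lee, Pedarsani and Ramchandran \cite{YLPR}. Thus $K=\beta n^\delta$ with $\delta\in(0,1)$, and the non-zero components lie in
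\[
\{u\varepsilon e^{2\pi\IMG v/L_p}:\ 1\le u\le L_m,\ 1\le v\le L_p\},
\]
where $L_m$ and $L_p\ge2$ are fixed. We require $|a_{t,j}|\le1$ for all $t,j$. The matrices of \cite{YLPR} have this property, which describes a passive optical mask. The $w_t$ are independent $\mathcal N(0,\sigma^2)$ variables. Only the ratio $\sigma/\varepsilon^2$ matters, so we set $\varepsilon=1$ and let $\sigma$ depend on $n$.

A programmable mask can be changed in response to what has been observed, and we allow this. An \emph{$R$-round scheme} takes its measurements in $R$ batches of prescribed sizes. The rows of a batch may depend on private randomness and on the outputs of earlier batches. The case $R=1$ is that of a fixed matrix.

Write $\dist(u,v)=\min_\phi\|u-e^{\IMG\phi}v\|_2$. A scheme is \emph{$p$-reliable} if its output $\hat s$ satisfies
\[
\PP\{\dist^2(\hat s,s)\le pK\}\ge1-p\qquad\text{for every signal }s.
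\]
On this event, once the global phase is aligned, all but $\OO(pK)$ components round to their true values. We ask for the least $m$ that permits reliable recovery, and for a fast algorithm that attains it.

\subsection{Main Contributions}
We give two schemes, the \emph{threshold scheme} and the \emph{few-round scheme}, each with a matching lower bound. Table \ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Optimal sample complexity and noise tolerance ($L_p\ge4$, small $p$)}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccc}
\hline
rounds & measurements when $\sigma^2\gg K^3$ & largest $\sigma$ for $m=\Theta(K\ln n)$\\
\hline
$1$ & $\Theta(K\ln n)\,\sigma^2/K^2$ & $\Theta(K)$\\
$R\le\ln n$ & $\Theta(R(K\ln n)^{1/R})\,\sigma^2/K^2$ & $\Theta(K(K\ln n)^{(1-1/R)/2}/\sqrt R)$\\
unlimited & $(4\ln K+2\ln(n/K))\,\sigma^2/K^2$ & $\Theta(K^{3/2})$\\
\hline
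\end{tabular}
\end{table}

To see where the gain comes from, split a row into a fixed \emph{beam} $x$ and a perturbation. The amplitude $r=x\HET s$ multiplies the response to the perturbation. A blind beam has $|r|\approx\sqrt K$, while a focused beam has $|r|\approx K$. The term $4\ln K$ is the exact cost of focusing. The term $2\ln(n/K)$ is the exact cost of then locating the support. We prove that these two costs must be added, whatever the strategy.

\section{Related Work}

\subsection{Previous Works on Fixed Measurement Matrices}
PhaseCode \cite{PhaseCode} distributes the components of the signal among bins and decodes the bins one at a time. Its robust versions \cite{YLPR} use either $\Theta(K\log n)$ measurements and $\Theta(n\log n)$ time, or $\Theta(K\log^3n)$ of both. Their analysis assumes $\sigma/\varepsilon^2=\OO(1)$. Other robust or sublinear-time designs appear in \cite{IVW,LN}, and information-theoretic limits for Gaussian matrices in \cite{TS}. We borrow the bins from this line of work. Protecting the index in a bin by an error-correcting code follows \cite{GLPS,CG}.

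\subsection{Previous Works on Feedback}
For linear measurements, adaptivity can save logarithmic factors \cite{IPW}, but in Gaussian noise it cannot save more \cite{ACD}. Intensity measurements behave differently. Lattimore and Hao \cite{LH} showed that a unit vector in $\RR^d$ can be found, at unit noise, with $d^2$ adaptive measurements up to logarithmic factors, whereas fixed designs need order $d^3$. Huang et al.\ \cite{Huang} obtained the adaptive rate through the noisy power method \cite{HP}. Rajaraman, Han, Jiao and Ramchandran \cite{RHJR} studied this initial cost for general link functions, again up to logarithmic factors.

The polynomial benefit of feedback for dense signals is thus due to these works, and our few-round scheme is a noisy power method. To our knowledge, the logarithmic factor, the leading constant, the dependence on the number of rounds, and the sparse problem with bounded entries had not been determined. Related factors $\ln d$ are known for online gradient descent \cite{BGJ} and for matrix--vector queries \cite{SER}.

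Focusing by small perturbations is classical in optics and beamforming \cite{VM,Mud}. Our converse reveals side information to simplify a posterior, in the spirit of the pinning lemma \cite{Mon}. It also uses the standard bounds of correlation by mutual information \cite{RZ}, and the conditioning used for multiple access with feedback \cite{Oz}.

\section{Main Results}
Put $\kappa=1$ for real signals ($L_p=2$) and $\kappa=1/2$ for complex signals. Computational complexity counts the arithmetic operations for both design and decoding. Rows are specified implicitly, and any entry can be evaluated in $\polylog n$ time.

\begin{theorem}\label{thm1}
Let $L_p=2$ or $L_p\ge4$, fix $p\in(0,1/4)$, and suppose $\sigma^2/K^3\to\infty$. Define
\[
m^*=\frac{\sigma^2}{K^2}\Big(\frac{\ln K}{\kappa^2}+2\ln\frac nK\Big).
\]
\begin{enumerate}
\item[(a)] For every fixed $\eta>0$ and all large $n$, there is a $p$-reliable scheme with $m\le(1+\eta)m^*$ measurements, $\OO(\ln n)$ rounds and computational complexity $\OO(m+K\polylog n)$.
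\item[(b)] Every $p$-reliable scheme, with any number of rounds, has $m\ge(1-3p-o(1))m^*$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm2}
Let $L_p\ge2$ and fix $p\in(0,1/4)$. For $\sigma>0$ and $1\le R\le\ln n$, define
\[
\Psi_R=R\,(K\ln n)^{1/R}\,\sigma^2/K^2 .
\]
Every $p$-reliable $R$-round scheme has $m=\Omega(\Psi_R)$. There is one with $m=\OO(\Psi_R+K\ln n)$ and computational complexity $\OO(m+K\polylog n)$. The constants do not depend on $R$ or $\sigma$.
\end{theorem}

Both schemes run in time sublinear in $n$ whenever $m=o(n)$. The next theorem concerns the model of \cite{LH}, with no sparsity or quantization.

\begin{theorem}\label{thm3}
Let $\FF=\RR$ and $\kappa=1$, or $\FF=\CC$ and $\kappa=1/2$. A unit vector $\theta_*\in\FF^d$ is observed through $y_t=|a_t\HET\theta_*|^2+w_t$, with adaptive rows $a_t\in\FF^d$, $\|a_t\|_2\le1$. Suppose $d\to\infty$ and $\sigma^2d\to\infty$. Put $m^*=\kappa^{-2}\sigma^2d^2\ln d$ and fix $\eta>0$.
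\begin{enumerate}
\item[(a)] For large $d$, some scheme with at most $(1+\eta)m^*$ measurements has $\dist(\hat\theta,\theta_*)\le\eta$ with probability at least $1-\eta$, for every $\theta_*$.
\item[(b)] If $\theta_*$ is uniform on the sphere, every unit vector $\hat\theta$ computed from at most $(1-\eta)m^*$ measurements has $\E|\hat\theta\HET\theta_*|^2\to0$.
\end{enumerate}
\end{theorem}

The theorems are proved in Appendix \ref{app:thm}. Our failure probability is an arbitrarily small constant, rather than the $\OO(1/K)$ of \cite{YLPR}. We do not determine the leading constant for $L_p=3$, for $\sigma^2=\OO(K^3)$, or for a bounded number of rounds.

From now on $\eta$ is a small fixed constant and $n$ is large. The constants $C,c$ do not depend on $\eta$. We write $\FF$ for $\RR$ or $\CC$ according as $\kappa=1$ or $1/2$.

\section{Bins and Sweeps}
Both schemes use the following two ingredients.

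\paragraph{Bins.} Let $B$ be the least power of two above $14K/\eta^2$. Write each position as $j=(j',j'')$ with $j'\le\lceil n/B\rceil$ and $j''\in\ZZ_B$. Put it in bin $H(j)=j''+g(j')$, where $g$ is a $4$-wise independent uniform hash function into $\ZZ_B$. A position is determined by its bin and its \emph{index} $j'$. Let $n_b$ count the non-zero components in bin $b$, and call the bin a \emph{singleton} if $n_b=1$.

Counting $4$-tuples in a common bin gives $\E\sum_b(n_b^4-n_b)\le14K^2/B$. Hence, with probability at least $1-\eta$,
\begin{equation}\label{hash}
\sum_{b:\,n_b\ge2}n_b^4\le2\eta K .
\end{equation}
We assume (\ref{hash}) below. There are then at least $(1-2\eta)K$ singletons, and the \emph{folded signal} $z_b=\sum_{H(j)=b}s_j$ satisfies
\begin{equation}\label{reg}
(1-2\eta)K\le\|z\|_2^2\le CK,\qquad \sum_b|z_b|^4\le CK .
\end{equation}

\paragraph{Sweeps.} Fix a prime $q$. For a function $f$ on $\ZZ_q$, let $[f]$ be its average and $\|f\|^2=[|f|^2]$. Take the least $k$ with $q^{k-1}\ge B$, and distinct vectors $\lambda_b\in\ZZ_q^k$ with first coordinate $1$. Then $q^k\le q^2B$.

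In a \emph{sweep}, each position $j$ is assigned a number $x_j$ and a function $\varphi_j:\ZZ_q\to\CC$ with $[\varphi_j]=0$. We draw fresh independent uniform offsets $o_b\in\ZZ_q$, put $\ell_b(t)=\lambda_b\cdot t+o_b$, and use the rows
\[
a_{t,j}=x_j+\varphi_j(\ell_{H(j)}(t)),\qquad t\in\ZZ_q^k .
\]
The rows are repeated equally often, for a total of $N$ measurements. Let $y_{\rm av}$ be the average output. Let $Y_b(u)$ be the average output over the rows with $\ell_b(t)=u$, minus $y_{\rm av}$. Define
\[
r=\sum_j\bar x_js_j,\qquad F_b=\sum_{H(j)=b}\bar\varphi_js_j .
\]

\begin{lemma}\label{lem:sweep}
We have $y_{\rm av}=|r|^2+\sum_b\|F_b\|^2+\mathcal N(0,\sigma^2/N)$ and
\[
Y_b=2\re(\bar rF_b)+Q_b+\frac{\sigma}{\sqrt N}Z_b,\qquad
\E\sum_b\|Q_b\|^2\le3\Big(\sum_b\|F_b\|_\infty^2\Big)^2 .
\]
The $Z_b$ are independent standard Gaussian vectors in the space of real mean-zero functions on $\ZZ_q$. The $Q_b$ do not change if every $\varphi_j$ is negated. All $Y_b$ can be computed in time $\OO_q(N+B\log B)$.
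\end{lemma}

We often use the following special case, called a \emph{read-out}. Take a beam $X\in\FF^B$ with $\|X\|_\infty\le1$, and signs $c_j=\pm1$. Let $\chi(u)=e^{2\pi\IMG u/q}$, with $q=2$ if $\FF=\RR$ and $q=3$ if $\FF=\CC$. Run two sweeps of length $N/2$ with the same offsets, using $x_j=X_{H(j)}/2$ and $\varphi_j=\pm c_j\chi/2$. The terms $Q_b$ cancel in the difference of the outputs $Y_b^\pm$, so
\begin{equation}\label{read}
T_b:=\frac{[(Y_b^+-Y_b^-)\chi]}{\kappa}=\overline{X\HET z}\sum_{H(j)=b}c_js_j+\frac{2\sigma}{\kappa\sqrt N}G_b,
\end{equation}
where the $G_b$ are independent standard Gaussians in $\FF$. A read-out is \emph{plain} if all $c_j=1$.

\section{Threshold Scheme}
This scheme first focuses a beam and estimates $z$. It then finds the index of each singleton. Since $\sigma^2/K^3\to\infty$, every sweep below has length much larger than $B$. Rounding the lengths to multiples of $2q^k$ changes them by a factor $1+o(1)$, which we ignore.

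\subsection{Design of Measurements}
\paragraph{Focusing.} For a large prime $q=q(\eta)$ and each $x\in\FF$ with $|x|\le1$, there is a mean-zero function $\varphi^x:\ZZ_q\to\FF$ such that $v(x)=\|\varphi^x\|^2\le1$ and
\begin{equation}\label{probe}
|x+\varphi^x|\le1+\eta,\qquad |v(x)-(1-|x|^2)|\le2\eta,\qquad [(\varphi^x)^2]=(2\kappa-1)v(x).
\end{equation}
If $|x|>1-\eta$, take $\varphi^x=0$. Otherwise, for $\FF=\RR$, center a $\pm1$-valued function whose mean is within $2/q$ of $x$. For $\FF=\CC$, take
\[
\varphi^x(u)=(1-|x|^2)\sum_{l=1}^{(q-1)/2}(-\bar x)^{l-1}\xi^l,\qquad \xi=e^{2\pi\IMG u/q}.
\]
Here $x+\varphi^x$ is within $2|x|^{(q-1)/2}$ of the unimodular number $(x+\xi)/(1+\bar x\xi)$, and $v(x)=(1-|x|^2)(1-|x|^{q-1})$. Entries of modulus $1+\eta$ are harmless, because dividing the rows by $1+\eta$ amounts to multiplying $\sigma$ by $(1+\eta)^2$.

Let $\alpha\le\eta$ be a sufficiently small constant, and let $\clip$ be the projection onto the disk of radius $\eta/\sqrt\alpha$. The focusing stage is as follows.
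\begin{enumerate}
\item Measure a constant number of random beams in $\{\pm1/2\}^B$, each $\OO_\eta(\sigma^2/K^2)$ times. Let $X$ be the one with the largest average output.
\item Run a sweep of length $N=\alpha\sigma^2/(\kappa K)^2$, using $X_b$ and $\varphi^{X_b}$ at all positions in bin $b$. If $y_{\rm av}\ge2\eta^2K^2$, go to Step 3. Otherwise update
\begin{equation}\label{update}
X_b\leftarrow\Big(1-\frac\alpha2\Big)X_b+\sqrt\alpha\,\clip\Big(\frac{\sqrt N}{\sigma}[Y_b\varphi^{X_b}]\Big)
\end{equation}
and repeat this step, at most $(1+C\eta)\alpha^{-1}\ln K$ times in all.
\item Run a plain read-out of length $\OO_\eta(\sigma^2/K^2)$ and put $\hat z=T/\sqrt{y_{\rm av}}$, with $y_{\rm av}$ from the last sweep of Step 2.
\end{enumerate}
Unused rounds are left idle. The update preserves $|X_b|\le1$, since its second term has modulus at most $\eta$ and vanishes when $|X_b|>1-\eta$. Informally, $X_b$ follows the diffusion $dX=-\frac12X\,dt+\sqrt{1-|X|^2}\,dW$. This diffusion stays in the unit disk, and in equilibrium it gives half of the power to the beam and half to the perturbation. That is why bounded entries cause no loss in the constant.

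\begin{lemma}\label{lem:focus}
Suppose that $z\in\FF^B$ satisfies (\ref{reg}), that $B=\OO_\eta(K)$, and that $\sigma^2/K^3\to\infty$. The focusing stage uses at most $(1+C\eta)\sigma^2\ln K/(\kappa K)^2$ measurements. With probability at least $1-C\eta$, it returns $\hat z$ with $\dist^2(\hat z,z)\le\eta^3K$.
\end{lemma}

\paragraph{Indexing.} Let $M=M(\eta)$ be a large power of two. For a large prime $q$, the law of large numbers gives functions $\psi_1,\dots,\psi_M:\ZZ_q\to\{\pm1\}$ whose centered versions $\psi_w^\circ=\psi_w-[\psi_w]$ satisfy
\[
\big|[\psi_w]-1/\sqrt2\big|\le\eta,\qquad \big|[\psi^\circ_w\psi^\circ_{w'}]\big|\le\eta\quad(w\ne w').
\]
Encode each index $j'$ with a binary code of rate at least $1-\eta$ (see Appendix \ref{app:not}). Group the bits into symbols $w_1(j),w_2(j),\ldots\in\{1,\dots,M\}$. Put $u_b=\hat z_b/|\hat z_b|$. In the $l$th indexing sweep, position $j$ uses
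\[
x_j+\varphi_j=u_{H(j)}\psi_{w_l(j)},\qquad\text{and}\qquad N=2(1+C_1\eta)\sigma^2\ln M/K^2,
\]
where $C_1$ is a large constant. These sweeps together form one round.

\subsection{Decoding Algorithm}
For each bin and each indexing sweep, the decoder selects the symbol $w$ that maximizes $[Y_b\psi_w^\circ]$. It decodes the resulting word to an index, and places $\hat z_b$ at the corresponding position of bin $b$. If decoding gives no valid position, it places nothing. No test for singletons is needed.

\begin{lemma}\label{lem:index}
Assume (\ref{hash}) and $\dist^2(\hat z,z)\le\eta^3K$. The indexing stage uses at most $2(1+C\eta)\sigma^2\ln(n/K)/K^2$ measurements. With probability at least $1-\eta$, all but $2\eta K$ singletons are decoded correctly.
\end{lemma}

\section{Few-round Scheme}
With few rounds, the beam must improve by a large factor in each of them. In this section we take $\FF=\CC$ for every $L_p$, and write $\Gamma=(K\ln n)^{1/R}$. Lengths are rounded up to multiples of $2\cdot3^k=\OO(B)$.

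\subsection{Design of Measurements}
Start with a uniformly random $X\in\{\pm1\}^B$. In each of the first $R-1$ rounds, run a plain read-out of length $A\Gamma\sigma^2/K^2$ and set $X_b\leftarrow T_b/|T_b|$. Here $A=A(\eta)$ is a large constant.

\begin{lemma}\label{lem:power}
With probability at least $1-2\eta$, the final beam has $|X\HET z|^2\ge c_\eta K\min\{K,\Gamma^{R-1}\}$.
\end{lemma}

For the last round, let $N=A'\sigma^2/(K\min\{K,\Gamma^{R-1}\})$, with $A'=A'(\eta)$ large. Write the codeword of $j'$ as a sequence of signs $c_j^{(1)},\dots,c_j^{(L)}$, where $L=\OO(\ln n)$, and put $c_j^{(0)}=1$. For $0\le l\le L$, run a read-out of length $N$ with signs $c^{(l)}$, and call its result $T^{(l)}$. Also measure the beam itself $N$ times, with average output $\hat y$.

\subsection{Decoding Algorithm}
Put $\hat z=T^{(0)}/\sqrt{|\hat y|}$. In bin $b$, decode the signs of $\re(T_b^{(l)}\overline{T_b^{(0)}})$, $1\le l\le L$, to an index, and place $\hat z_b$ there.

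\section{Lower Bounds}
The main lemma limits the speed of focusing. For vectors, write $\langle u,v\rangle=\re(u\HET v)$.

\begin{lemma}\label{lem:growth}
Let $\kappa\in[1/2,1]$. Let $\theta\in\CC^d$ be random, with $\|\theta\|_2^2\le d$ and
\begin{equation}\label{subg}
\E e^{\langle\lambda,\theta\rangle}\le e^{\kappa\|\lambda\|_2^2/2}\qquad\text{for all }\lambda\in\CC^d .
\end{equation}
Suppose we observe $|a_t\HET\theta|^2$ in independent Gaussian noise of variance $1/\tau$, with adaptive rows $\|a_t\|_2\le1$. Let $a$ be a vector with $\|a\|_2\le1$.
\begin{enumerate}
\item[(i)] If $a$ is computed from $k$ rounds of sizes $m_1,\dots,m_k$, then, for an absolute constant $C_0\ge1$,
\[
\E|a\HET\theta|^2\le C_0\prod_{i\le k}(1+C_0\tau m_i).
\]
\item[(ii)] If $a$ is computed from $t$ measurements, then, for every $\eta>0$,
\[
\E|a\HET\theta|^2\le C_\eta\ln(2d)\,e^{(\kappa^2+\eta)\tau t}.
\]
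\end{enumerate}
\end{lemma}

There are two obstacles. First, the posterior may have several distant modes, so an intensity need not be close to a linear function of $\theta$. Second, the part of a row that points along the current estimate yields almost no new information, and counting it loses a factor $4$ in the exponent. We remove both obstacles by revealing hints about $\theta$ whose total entropy is small compared with the information already gained.

The second lemma limits the speed of locating the support. Take $K$ disjoint sections of $\lfloor n/K\rfloor$ positions. Under the \emph{section prior}, each section independently contains one non-zero component, with uniform position, magnitude $1$, and uniform phase among the $L_p$ values.

\begin{lemma}\label{lem:loc}
Under the section prior, every $p$-reliable scheme satisfies
\[
(1-3p-o(1))\ln\frac nK\le\frac1{2\sigma^2}\sum_{t=1}^m\min\big\{(K+5)^2,\ 8\,\E|a_t\HET s|^2+50\big\}.
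\]
\end{lemma}

By Lemma \ref{lem:growth}, the early measurements contribute almost nothing to this sum. Hence the costs of focusing and locating add.

\appendix
\section*{Appendix}

\section{Notations}\label{app:not}
The positive constants $C,c$ may change from line to line. They depend only on $L_m,\beta,\delta$ and the constant in (\ref{reg}). A subscript $\eta$ allows dependence on $\eta$. A standard Gaussian $G$ in $\FF$ has $\E|G|^2=1$, and is circular if $\FF=\CC$. Information is measured in nats. We use three standard facts.
\begin{itemize}
\item For each $\eta>0$ there are $\eta'>0$ and binary codes of all large dimensions, with rate at least $1-\eta$, that correct a fraction $\eta'$ of errors. They can be constructed, encoded and decoded in time polynomial in their length \cite{For}.
\item If $z$ satisfies (\ref{reg}) and $X$ is a vector of random signs, then the real or the imaginary part of $X\HET z$ has variance at least $K/4$. After normalization, that part tends to a standard normal variable, uniformly in $z$, by the Berry--Esseen theorem.
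\item Observing a real variable $f$ in independent $\mathcal N(0,\sigma^2)$ noise gives at most $\Var(f)/(2\sigma^2)$ nats. The same holds conditionally.
\end{itemize}

\section{Proofs of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}\label{app:thm}

\paragraph{Two preliminary observations.} Suppose each bin outputs $\hat z_b$ at no more than one of its positions, and all but $C\eta K$ singletons are decoded correctly. Align the global phase. A correctly decoded singleton contributes $|\hat z_b-z_b|^2$ to the squared error. Any other bin contributes at most $(|\hat z_b-z_b|+2L_mn_b)^2$. By (\ref{hash}),
\begin{equation}\label{final}
\dist^2(\hat s,s)\le2\dist^2(\hat z,z)+C\eta K .
\end{equation}

Next, a vector of independent uniform $L_p$th roots of unity satisfies (\ref{subg}) with $\kappa=1$, by Hoeffding's lemma. If $L_p\ge4$, it does so with $\kappa=1/2$. Indeed, for $x\ge0$ the modified Bessel functions $I_l(x)$ are non-negative and non-increasing in $l\ge0$, so
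\[
\frac1{L_p}\sum_{v=1}^{L_p}e^{x\cos(\phi+2\pi v/L_p)}=\sum_{l\in\ZZ}I_{|l|L_p}(x)\cos(lL_p\phi)\le\sum_{l\in\ZZ}I_{4|l|}(x)=\cosh^2\frac x2\le e^{x^2/4}.
\]
Under the section prior we may therefore condition on the support $S$ and apply Lemma \ref{lem:growth}, with
\begin{equation}\label{scale}
d=K,\qquad\theta=s_S,\qquad\text{rows }(a_t)_S/\sqrt K,\qquad\tau=K^2/\sigma^2 .
\end{equation}

\paragraph{Proof of Theorem \ref{thm1}.} Combine Lemmas \ref{lem:focus} and \ref{lem:index} with (\ref{final}). The threshold scheme uses at most $(1+C\eta)m^*$ measurements and has squared error at most $C\eta K$, with probability at least $1-C\eta$. It runs $\OO_\eta(\ln n)$ sweeps and decodes $B$ words of length $\OO(\ln n)$. Lemma \ref{lem:sweep} gives the running time. Decreasing $\eta$ proves (a).

For (b), let $t_0=\lfloor(1-\eta)\ln K/((\kappa^2+\eta)\tau)\rfloor$. By Lemma \ref{lem:growth}(ii) and (\ref{scale}),
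\[
\E|a_t\HET s|^2\le C_\eta K^{2-\eta}\ln K\qquad(t\le t_0).
\]
These terms contribute $\OO_\eta(K^{-\eta}\ln^2K)=o(1)$ to the right side of Lemma \ref{lem:loc}. Each later term contributes at most $(1+o(1))\tau/2$. Hence
\[
m\ge t_0+(1-3p-o(1))\,2\tau^{-1}\ln(n/K).
\]
Since $\eta$ is arbitrary, (b) follows.\qed

\paragraph{Proof of Theorem \ref{thm2}.} Apply Lemma \ref{lem:loc} and Lemma \ref{lem:growth}(i), with $\kappa=1$ and (\ref{scale}). Telescoping and the inequality of arithmetic and geometric means give
\[
cK\ln n\le\sum_{k=1}^RC_0\tau m_k\prod_{i<k}(1+C_0\tau m_i)\le\prod_{i=1}^R(1+C_0\tau m_i)\le\Big(1+\frac{C_0\tau m}{R}\Big)^R .
\]
We may take $c\le1$. For $R\le\ln n$ and large $n$, the number $x=(cK\ln n)^{1/R}$ is at least $e^{\delta/2}$ and at least $c\Gamma$. Thus $C_0\tau m/R\ge x-1\ge(1-e^{-\delta/2})c\Gamma$, which is the lower bound.

The few-round scheme uses
\[
\OO_\eta\Big(\frac{\sigma^2}{K^2}\big(R\Gamma+\max\{\ln n,\Gamma\}\big)+K\ln n\Big)
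\]
measurements, where the last term accounts for rounding. Since $R\Gamma\ge R\ln\Gamma\ge c\ln n$, this is $\OO_\eta(\Psi_R+K\ln n)$. The running time follows as before.

Assume the conclusion of Lemma \ref{lem:power}, and put $r=X\HET z$. By (\ref{read}), the noise in $T_b^{(l)}/|r|$ has variance at most a constant $\omega$, which can be made as small as we wish by increasing $A'$. Also $\hat y/|r|^2\to1$ in probability. By Markov's inequality, for small $\omega$, we have $\dist^2(\hat z,z)\le\eta K$ with probability at least $1-\eta$.

In a singleton, the $l$th sign is correct if the noises in $T_b^{(0)}/|r|$ and $T_b^{(l)}/|r|$ are both smaller than $1/2$. So it is wrong with probability at most $8\omega$, and the word is decoded wrongly with probability at most $8\omega/\eta'\le\eta^2$. With probability at least $1-\eta$, at most $\eta K$ singletons fail. Now use (\ref{final}) and take $\eta$ small in terms of $p$.\qed

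\paragraph{Proof of Theorem \ref{thm3}.} Let $U$ be a Haar-distributed orthogonal or unitary matrix, and put $z=\sqrt d\,U\theta_*$. Represent $z$ as a normalized Gaussian vector. The law of large numbers then gives (\ref{reg}) with $K=d$ and $C=4$, with probability $1-o(1)$.

If $\|x\|_\infty\le1$, the row $a=U\HET x/\sqrt d$ is admissible, and $d^2y=|x\HET z|^2+d^2w$. Apply Lemma \ref{lem:focus} with one position per bin, $B=K=d$, and noise level $\sigma d^2$. Its hypothesis on the noise becomes $\sigma^2d\to\infty$. The estimate $\hat\theta=U\HET\hat z/\sqrt d$ proves (a).

For (b), put $\theta=\sqrt d\,\theta_*$. The isotropic Gaussian vector with the same covariance has the law of $\rho\theta$, where $\rho$ is independent of $\theta$ and $\E\rho^2=1$. Since $\E\rho^{2k}\ge1$, comparing even moments gives (\ref{subg}). Apply Lemma \ref{lem:growth}(ii) with $\tau=1/(\sigma d)^2$, and with $\kappa^2\eta$ in place of $\eta$. It gives $\E|\hat\theta\HET\theta_*|^2\le C_\eta d^{-\eta^2}\ln(2d)$.\qed

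\section{Proof of Lemma \ref{lem:sweep}}
Write $a_t\HET s=r+\zeta_t$, where $\zeta_t=\sum_bF_b(\ell_b(t))$. Then
\[
y_t=|r|^2+2\re(\bar r\zeta_t)+|\zeta_t|^2+w_t .
\]
The $\lambda_b$ are pairwise linearly independent. Hence the spaces $\{f\circ\ell_b:[f]=0\}$ are orthogonal to each other and to the constants, under averaging over the $N$ rows. The projection of $y$ on the $b$th space is $Y_b\circ\ell_b$. This gives both formulas, with $Q_b\circ\ell_b$ the projection of $|\zeta|^2$. The projections of the noise are independent Gaussians.

By Bessel's inequality, $\sum_b\|Q_b\|^2$ is at most the average of $|\zeta_t|^4$. For fixed $t$, the offsets make the summands of $\zeta_t$ independent and centered. Expanding the fourth power gives $\E|\zeta_t|^4\le3(\sum_b\|F_b\|_\infty^2)^2$.

Finally, $Y_b$ is determined by the Fourier coefficients of $y$ at the multiples of $\lambda_b$. One fast Fourier transform on $\ZZ_q^k$ computes all of these.\qed

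\section{Proof of Lemma \ref{lem:focus}}

\paragraph{The initial beam.} Let $D=D(\eta)\ge1$ be a constant, fixed below. By Appendix \ref{app:not}, a random beam in $\{\pm1/2\}^B$ has $|X\HET z|\ge2D\sqrt K$ with probability bounded away from zero. Among sufficiently many candidates, one does so with probability at least $1-\eta$. With $\OO_\eta(\sigma^2/K^2)$ repetitions, all their intensities are estimated to within $K$, with probability at least $1-\eta$. The selected beam then has
\begin{equation}\label{init}
|r_0|\ge D\sqrt K,\qquad r_0=X\HET z .
\end{equation}

\paragraph{One update.} Condition on the current beam. Put
\[
r=X\HET z,\qquad v_b=v(X_b),\qquad W=\sum_b|z_b|^2|X_b|^2\big/\|z\|_2^2,
\]
and suppose $|r|\le2\eta K$. By Lemma \ref{lem:sweep} and (\ref{probe}), the argument of $\clip$ in (\ref{update}) equals
\[
\mu_b+\sqrt{v_b}\,G_b+e_b,\qquad \mu_b=\frac{2\sqrt\alpha}{K}\,\bar rz_bv_b,\qquad \E\|e\|_2^2\le\frac{CNK^2}{\sigma^2}\le C\alpha .
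\]
The $G_b$ are independent standard Gaussians in $\FF$. Let $X'$ be the updated beam, and let $X''$ be the result of the update with $e=0$. The coordinates of $X''$ are independent. Since $\clip$ is $1$-Lipschitz,
\begin{equation}\label{resid}
\E\|X'-X''\|_2\le C\alpha .
\end{equation}

By symmetry, $\E\clip(\mu_b+\sqrt{v_b}G_b)=h_b\mu_b$ for a real number $h_b$. The Jacobian of $\clip$ lies between $0$ and the identity, and equals the identity inside the disk. Integrating it along the segment from $0$ to $\mu_b$ shows that we may take $h_b\in[0,1]$. It also shows that $h_b\ge1-\eta$ when $|\mu_b|\le1$, provided $\alpha$ is so small that $\PP\{|G|>\eta/\sqrt\alpha-1\}\le\eta$.

We first track $W$, and write $W',W''$ for its values at $X',X''$. We have
\[
\E|X_b''|^2\le(1-\alpha/2)^2|X_b|^2+2\sqrt\alpha\,|\mu_b|+\alpha(|\mu_b|^2+v_b).
\]
Here $|\mu_b|\le4\eta\sqrt\alpha\,|z_b|$, and (\ref{reg}) implies $\sum_b|z_b|^3\le CK$. Using (\ref{probe}) and $\alpha\le\eta$, we obtain
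\[
\E W''\le(1-2\alpha)W+\alpha(1+C\eta).
\]
Independence and (\ref{reg}) give $\Var W''\le C/K$. By (\ref{resid}) and Cauchy--Schwarz, $\E|W'-W''|\le C/\sqrt K$. So, except with probability $CK^{-1/4}$,
\begin{equation}\label{Wrec}
W'\le(1-2\alpha)W+\alpha(1+C\eta)+2K^{-1/4}.
\end{equation}

Next we track $r$. The new amplitude is
\begin{equation}\label{rrec}
r'=\gamma r+\xi+\rho,\qquad \gamma=1-\frac\alpha2+\frac{2\alpha}K\sum_bh_bv_b|z_b|^2,
\end{equation}
where $\xi=(X''-\E X'')\HET z$ and $\rho=(X'-X'')\HET z$. Thus
\[
\E\xi=0,\qquad \E|\xi|^2\le C\alpha K,\qquad \E|\rho|\le C\alpha\sqrt K.
\]
A bin with $|\mu_b|>1$ has $|z_b|^2>1/\alpha$. Such bins carry energy at most $\alpha\sum_b|z_b|^4\le C\alpha K$. Therefore
\begin{equation}\label{gain}
\gamma\ge1-\frac\alpha2+2\alpha(1-W-C\eta).
\end{equation}

\paragraph{Many updates.} For the analysis, let the updates continue regardless of the stopping rule. Choose $C_2$ larger than the constant in (\ref{Wrec}). Let $k_0$ be the first $k$ for which $|r_k|>2\eta K$ or $W_k>1/2+C_2\eta$. Let $k_*=\lceil(1+C_3\eta)\alpha^{-1}\ln K\rceil$, with $C_3$ large.

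We have $W_0=1/4$. By (\ref{Wrec}), induction and a union bound, with probability $1-o(1)$,
\begin{equation}\label{Wok}
W_k\le1/2+C_2\eta\qquad\text{for all }k\le\min\{k_0,k_*\}.
\end{equation}
For $k<k_0$, (\ref{gain}) gives $\gamma_k\ge1+\alpha(1/2-C\eta)\ge1+\alpha/4$. Put $\Lambda_k=\prod_{i<k}\gamma_i$. By (\ref{rrec}), for $k\le k_0$,
\[
\frac{r_k}{\Lambda_k}-r_0=\sum_{i<k}\frac{\xi_i}{\Lambda_{i+1}}+\sum_{i<k}\frac{\rho_i}{\Lambda_{i+1}} .
\]
The factor $\Lambda_{i+1}$ is determined before the $i$th sweep. So the first sum, stopped at $k_0$, is a martingale with second moment at most $C\alpha K\sum_i(1+\alpha/4)^{-2i}\le CK$. The absolute values in the second sum have total expectation at most $C\sqrt K$.

By the inequalities of Doob and Markov, with probability at least $1-\eta$ the left side has modulus at most $C\sqrt K/\eta$ for all $k\le k_0$. Take $D=1+C/\eta$ in (\ref{init}). Then $|r_k|\ge\Lambda_k\sqrt K$ for $k\le k_0$. If $k_0>k_*$, the choice of $C_3$ gives $\Lambda_{k_*}\ge\sqrt K$ and hence $|r_{k_*}|\ge K$, a contradiction. Thus $k_0\le k_*$, and (\ref{Wok}) shows that $|r_{k_0}|>2\eta K$.

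\paragraph{Stopping and read-out.} In each sweep, $y_{\rm av}-|r|^2$ has mean $\OO(K)$ and standard deviation $\OO_\eta(K)$. With probability $1-o(1)$, its modulus is at most $K^{3/2}$ in each of the first $k_*+1$ sweeps. Step 2 therefore stops by time $k_0$. When it stops, $|r|\ge\eta K$ and $y_{\rm av}=(1+o(1))|r|^2$.

By (\ref{read}), a plain read-out of length $N'$ satisfies
\[
\E\big\|T/|r|-(\bar r/|r|)z\big\|_2^2\le\frac{CB\sigma^2}{N'\eta^2K^2}.
\]
For a suitable $N'=\OO_\eta(\sigma^2/K^2)$, this is at most $\eta^4K/2$. Markov's inequality gives the stated accuracy. The total number of measurements is $(k_*+1)N+\OO_\eta(\sigma^2/K^2)$, as claimed.\qed

\section{Proof of Lemma \ref{lem:index}}
There are at most $(1+2\eta)\ln(n/K)/\ln M$ sweeps, which gives the number of measurements.

Multiply $s$ by a global phase so that $\|\hat z-z\|_2^2\le\eta^3K$. This changes no measurement. Call a singleton \emph{good} if $|\hat z_b-z_b|\le\eta$. At most $\eta K$ singletons are not good. For every bin,
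\[
\big|\bar u_bz_b-|z_b|\big|\le2|\hat z_b-z_b| .
\]
Sum this over the singletons, apply Cauchy--Schwarz, and use (\ref{hash}) for the other bins. In every indexing sweep we obtain
\[
r=\sum_j\bar u_{H(j)}s_j[\psi_{w_l(j)}]=\|s\|_1/\sqrt2+\OO(\eta K),\qquad \|s\|_1\ge K.
\]

Fix a sweep and a good bin with true symbol $w$. Then $F_b=\bar u_bz_b\psi_w^\circ$ and $2\re(\bar r\bar u_bz_b)\ge(1-C\eta)\sqrt2K$. Consider the scores $(\sqrt N/\sigma)[Y_b\psi^\circ_{w'}]$, decomposed as in Lemma \ref{lem:sweep}. Since $\|\psi_w^\circ\|^2$ is within $2\eta$ of $1/2$, the signal part of the true score exceeds that of every other score by at least
\[
\frac{\sqrt N}{\sigma}(1-C\eta)\sqrt2K\Big(\frac12-3\eta\Big)\ge(1+5\eta)\sqrt{\ln M},
\]
provided $C_1$ is large.

The Gaussian parts have variance at most $1/2+2\eta$. Except with probability $\epsilon_M=M^{-\eta}+M^{-\eta^2/2}$, all of them are below $(1+3\eta)\sqrt{\ln M}$, and that of the true score is above $-\eta\sqrt{\ln M}$. On this event the symbol is correct unless $(\sqrt N/\sigma)\|Q_b\|\ge\eta/2$. By Lemma \ref{lem:sweep}, the expected number of bins with the latter property is at most $CNK^2/(\eta\sigma)^2=\OO_\eta(1)$.

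Each sweep therefore produces at most $\epsilon_MK+\OO_\eta(1)$ wrong symbols in good bins, in expectation. A word is decoded wrongly only if more than a fraction $\eta'$ of its symbols are wrong. Choose $M$ so that $\epsilon_M\le\eta^2\eta'/2$. The expected number of good bins that fail is then at most $\eta^2K$, and Markov's inequality completes the proof.\qed

\section{Proof of Lemma \ref{lem:power}}
Let $r_k=X\HET z$ after $k$ rounds. By Appendix \ref{app:not}, $|r_0|\ge c'\sqrt K$ with probability at least $1-\eta$, for some $c'=c'(\eta)>0$.

For a standard complex Gaussian $G$, the mean of $(\mu+G)/|\mu+G|$ is $h(|\mu|)\mu/|\mu|$, where $h$ is the derivative of $x\mapsto\E|x+G|$. The latter function is smooth, even and convex, with positive second derivative at $0$. Hence $h(x)\ge c\min\{x,1\}$ for $x\ge0$.

Condition on the past and use (\ref{read}). The contributions of all bins to $\E r_k$ have the phase of $r_{k-1}$, and at least $K/2$ bins have $|z_b|\ge1$. So, for a constant $c_1>0$,
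\[
|\E r_k|\ge2c_1\min\{K,\sqrt{A\Gamma}\,|r_{k-1}|\},\qquad \E|r_k-\E r_k|^2\le\|z\|_2^2\le CK .
\]
Put $\rho_k=\min\{c_1K,\ c'(c_1^2A\Gamma)^{k/2}\sqrt K\}$, and take $A\ge2/c_1^2$. If $|r_{k-1}|\ge\rho_{k-1}$, then $|\E r_k|\ge2\rho_k$. By Chebyshev's inequality, $|r_k|\ge\rho_k$ except with probability $CK/\rho_k^2$. These probabilities sum to at most
\[
\OO(R/K)+C(c')^{-2}\sum_{k\ge1}(c_1^2A)^{-k},
\]
which is at most $\eta$ for large $A$ and $n$.\qed

\section{Proof of Lemma \ref{lem:growth}}
Condition on the private randomness of the scheme. We may assume $\eta\le1/14$.

A measurement can be simulated by averaging $l$ repetitions of it, each with noise variance $l/\tau$. This preserves the rounds and the products $\tau t$ and $\tau m_i$. We may thus assume that $\tau$ is as small as we wish, and in particular that $\tau d^2\le\eta$.

\paragraph{Information bounds correlation.} Let $\GG$ be any collection of observations, and let $I=I(\theta;\GG)$. If $a$ is $\GG$-measurable and $\|a\|_2\le1$, then
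\begin{equation}\label{DV}
\E\big\|\E[\theta\mid\GG]\big\|_2^2\le2\kappa I,\qquad \E|a\HET\theta|^2\le8(I+1).
\end{equation}
Both follow from the Donsker--Varadhan inequality $D(P\|P_0)\ge\E_Pf-\ln\E_{P_0}e^f$, applied to the posterior $P$ and the prior $P_0$. For the first, take $f=\langle\E_P\theta,\theta\rangle/\kappa$ and use (\ref{subg}). For the second, take $f=|a\HET\theta|^2/8$. By (\ref{subg}), the real and imaginary parts $x$ of $a\HET\theta$ each satisfy $\E_{P_0}e^{x^2/4}\le\sqrt2$, so $\E_{P_0}e^f\le\sqrt2$. Note also that (\ref{subg}) implies $\E\theta=0$.

\paragraph{Two kinds of hints.} We add hints to the record of observations. The scheme ignores them. They only enlarge the filtration used in the analysis.

\emph{Block hints} are used only for (ii). Divide the measurements into blocks $k=0,1,\dots$ of a common length $\ell$, such that $\Delta=\tau\ell\in[\eta^2/32,\eta^2/16]$. Let $\nu_k$ be the posterior mean given the whole record before block $k$. At the start of that block, reveal $\lfloor\langle\nu_k,\theta\rangle\rfloor$. Since $|\langle\nu_k,\theta\rangle|\le d$, this costs at most $\ln(2d+1)$ nats. For (i), omit these hints and put $\nu_k=0$.

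A \emph{mode hint} is given just before each measurement $i$. Let $\GG_i^-$ be the record before this hint, $\GG_i$ the record after it, and $\GG_i^+$ the record after $y_i$. Let $\mu_i^-,\mu_i,\mu_i^+$ be the corresponding posterior means. Fix $L=L(\eta)\ge2$ such that
\[
1+7\ln x\le\eta(x-1)^2\qquad(x\ge L).
\]
Let $Z$ be the point of $\ZZ+\IMG\ZZ$ nearest to $a_i\HET(\theta-\mu_i^-)$, and let $\pi(z)=\PP\{Z=z\mid\GG_i^-\}$. Call $z$ \emph{heavy} if $|z|\ge L$ and $\pi(z)\ge|z|^{-7}$. The hint is $U_i=Z$ if $Z$ is heavy, and $U_i=0$ otherwise.

This hint makes $a_i\HET\theta$ predictable. The variable $c_i=a_i\HET\mu_i^-+U_i$ is $\GG_i$-measurable, and
\begin{equation}\label{fourth}
\E|a_i\HET\theta-c_i|^4\le(L+1)^4+\sum_{z\ne0}(|z|+1)^4|z|^{-7}\le C_\eta .
\end{equation}

The hint is also cheap. Use $x\ln(1/x)\le1-x$ for the outcome $0$. Given $\GG_i^-$, the entropy of $U_i$ is then at most
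\[
\sum_{z\text{ heavy}}\pi(z)(1+7\ln|z|)\le\eta\sum_{z\text{ heavy}}\pi(z)(|z|-1)^2\le\eta\,\E\big[\|\mu_i-\mu_i^-\|_2^2\mid\GG_i^-\big].
\]
The last step holds because $a_i\HET(\mu_i-\mu_i^-)$ is within $1$ of $z$ when $U_i=z\ne0$.

Let $I_t=I(\theta;\GG_t^+)$, which is finite because $\theta$ is bounded. The successive posterior means form a martingale starting at $0$. By (\ref{DV}), its squared increments up to $\GG_t^+$ have total expectation at most $2\kappa I_t$. So the first $t$ mode hints cost at most $2\eta I_t$ in total.

\paragraph{The basic inequality.} Put $f_i=|a_i\HET\theta|^2$ and $V_t=\tau\sum_{i\le t}\E\Var(f_i\mid\GG_i)$. Let $J_t$ be $\ln(2d+1)$ times the number of block hints given so far. The chain rule gives
\begin{equation}\label{chain}
I_t\le V_t/2+2\eta I_t+J_t .
\end{equation}

Let $b_i=\Cov(\theta,f_i\mid\GG_i)\in\CC^d$. This equals $\Cov(\mu_i^+,y_i\mid\GG_i)$. Moreover $\Var(y_i\mid\GG_i)\le\tau^{-1}+d^2\le(1+\eta)/\tau$. By Cauchy--Schwarz,
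\begin{equation}\label{cov}
\tau\sum_{i\le t}\E\|b_i\|_2^2\le(1+\eta)\sum_{i\le t}\E\|\mu_i^+-\mu_i\|_2^2\le2\kappa(1+\eta)I_t .
\end{equation}

For $i$ in block $k$, define
\[
g_i=2c_ia_i-\nu_k,\qquad e_i=|a_i\HET\theta-c_i|^2+\langle\nu_k,\theta\rangle-\lfloor\langle\nu_k,\theta\rangle\rfloor .
\]
Expanding the square shows that $f_i-\langle g_i,\theta\rangle-e_i$ is $\GG_i$-measurable. The vector $g_i$ is also $\GG_i$-measurable, and $\E e_i^2\le C_\eta$ by (\ref{fourth}). Conditionally on $\GG_i$, therefore,
\[
\Var f_i=\langle g_i,b_i\rangle+\Cov(e_i,f_i)\le\frac\kappa2\|g_i\|_2^2+\frac{\|b_i\|_2^2}{2\kappa}+\eta\Var f_i+\frac{\E e_i^2}{4\eta}.
\]
Take expectations, sum over $i$, and use (\ref{cov}):
\[
(1-\eta)V_t\le\frac{\kappa\tau}2\sum_{i\le t}\E\|g_i\|_2^2+(1+\eta)I_t+C_\eta\tau t .
\]
By (\ref{chain}), the left side is at least $(2-6\eta)I_t-2J_t$. We conclude that
\begin{equation}\label{basic}
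(1-7\eta)I_t\le\frac{\kappa\tau}2\sum_{i\le t}\E\|g_i\|_2^2+C_\eta\tau t+2J_t .
\end{equation}

\paragraph{Proof of (i).} Take $\eta=1/14$. Here $J_t=0$ and $g_i=2c_ia_i$. Let $I^{(k)}$ be the information in the record after round $k$. A row $a_i$ of round $k$ is determined by the earlier rounds. So (\ref{DV}) and (\ref{fourth}) give $\E\|g_i\|_2^2\le C(1+I^{(k-1)})$. By (\ref{basic}),
\[
I^{(k)}\le C_0\sum_{j\le k}\tau m_j(1+I^{(j-1)}),
\]
where we may take $C_0\ge8$. Induction yields $1+I^{(k)}\le\prod_{j\le k}(1+C_0\tau m_j)$, and (\ref{DV}) proves (i).

\paragraph{Proof of (ii).} For $i$ in block $k$, write
\[
g_i=(2a_ia_i\HET-{\rm Id})\nu_k+2\big(a_i\HET(\mu_i-\nu_k)+c_i-a_i\HET\mu_i\big)a_i .
\]
The matrix $2a_ia_i\HET-{\rm Id}$ has operator norm at most $1$. This is the step that saves the factor $4$.

Put $P_k=\E\|\nu_k\|_2^2$. The martingale property gives $\E\|\mu_i-\nu_k\|_2^2\le P_{k+1}-P_k$. Jensen's inequality and (\ref{fourth}) give $\E|c_i-a_i\HET\mu_i|^2\le C_\eta$. Hence
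\[
\E\|g_i\|_2^2\le(1+\eta)P_k+\frac{16}\eta(P_{k+1}-P_k)+C_\eta .
\]
Insert this in (\ref{basic}) at $t=k\ell$. The middle terms telescope. Using $P_j\le2\kappa I_{j\ell}$ and $16\Delta/\eta\le\eta$, we obtain
\[
(1-8\eta)I_{k\ell}\le(1+\eta)\kappa^2\Delta\sum_{j<k}I_{j\ell}+C_\eta k\ln(2d).
\]
Let $\gamma=\kappa^2(1+\eta)/(1-8\eta)$. For a suitable $A=\OO_\eta(\ln(2d))$, the last inequality implies
\[
I_{k\ell}+A\le A+\gamma\Delta\sum_{j<k}(I_{j\ell}+A).
\]
By induction, $I_{k\ell}+A\le A(1+\gamma\Delta)^k$. Taking $k=\lceil t/\ell\rceil$ gives $I_t\le Ae^{\gamma(\tau t+\Delta)}$. Since $\gamma\to\kappa^2$ as $\eta\to0$, (\ref{DV}) proves (ii) after renaming $\eta$.\qed

\section{Proof of Lemma \ref{lem:loc}}
Let $s^{(k)}$ be the $k$th section of $s$, and let $s^{(-k)}$ be the remaining sections. Let $Y$ consist of all outputs and the private randomness of the scheme.

Estimate the non-zero position in each section by the largest entry of $|\hat s|$ there. A wrong estimate forces a squared error of at least $1/2$ in that section, for every global phase. So the expected fraction of wrong estimates is at most $2p+p=3p$. Fano's inequality and the independence of the sections give
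\begin{equation}\label{fano}
K\big((1-3p)\ln\lfloor n/K\rfloor-\ln2\big)\le\sum_kI(s^{(k)};Y)\le\sum_kI(s^{(k)};Y\mid s^{(-k)}).
\end{equation}

Expand the last sum by the chain rule, and fix a measurement $t$. Write $\zeta=a_t\HET s=\sum_kx_k$, where $x_k$ is the contribution of section $k$. Then $|x_k|\le1$. The variable
\[
q_k=(1+2/K)\,|\zeta-x_k|^2
\]
is determined by $s^{(-k)}$ and the past. Hence measurement $t$ contributes at most
\begin{equation}\label{contrib}
\frac1{2\sigma^2}\,\E\sum_k\big(|\zeta|^2-q_k\big)^2 .
\end{equation}
We have $|\zeta|^2-|\zeta-x_k|^2=2\re(\bar\zeta x_k)-|x_k|^2$, and this quantity has modulus at most $2K$. Therefore
\[
|\zeta|^2-q_k=2\re(\bar\zeta x_k)-2|\zeta|^2/K+\epsilon_k,\qquad|\epsilon_k|\le5 .
\]
Since $\sum_k\re(\bar\zeta x_k)=|\zeta|^2$,
\[
\sum_k\Big(2\re(\bar\zeta x_k)-\frac{2|\zeta|^2}K\Big)^2\le4K|\zeta|^2\Big(1-\frac{|\zeta|^2}{K^2}\Big)\le K\min\{K,2|\zeta|\}^2 .
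\]
By the triangle inequality in $\RR^K$, the sum in (\ref{contrib}) is at most
\[
K\big(\min\{K,2|\zeta|\}+5\big)^2\le K\min\{(K+5)^2,\ 8|\zeta|^2+50\}.
\]
Take expectations, sum over $t$, and compare with (\ref{fano}).\qed

\end{document}
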